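# Depth Sets the Regret Exponent of Regularization Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regularization cascade builds a classifier in $L$ levels, each adding a regularized correction to the previous one. Zweig and Weinshall (2013) compared an online cascade with the batch cascade and stated an $O(T^{3/4})$ regret bound for every level. We determine how far this guarantee can be improved for the hinge loss and sparse group regularizers with a ridge term and nonincreasing coefficients. For fixed $L\ge4$ and bounded i.i.d. data, the minimax regret over all levels is $\Theta(T^{1-2^{-(L-2)}})$ at constant confidence. The lower bound holds even if the learner knows the distribution, and a relaxed cascade attains it. On sequences satisfying the side condition of the original analysis, the original online algorithm has worst-case regret $\Theta(T^{1-2^{-l}})$ at level $l\ge2$. The exponent $3/4$ is thus exact at the second level and incorrect from the third level on. Without the ridge term, three levels with strictly decreasing coefficients force linear regret on i.i.d. data.

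## 1. Introduction

Many learning methods fit a model, freeze it, and then fit a correction. The cascade of Zweig & Weinshall (2013) uses this principle to share features among tasks: early levels favor features common to many tasks, and later levels favor task-specific ones. Each level is a convex problem, so one might expect depth to affect only the constants in a guarantee. Their regret bound has this form. It is $O(\sqrt T+(l-1)T^{3/4})$ at level $l$, assuming strong convexity and a side condition that the regret is not too negative. We know of no published improvement of this bound, and of no published lower bound for this regret.

Results on neighboring problems support the same expectation. Several stochastic convex objectives can be controlled together at rate $T^{-1/2}$ when thresholds for all but one are given (Mahdavi et al., 2012). In chains of smooth strongly convex problems, each solution is a Lipschitz function of the previous one, and the accuracy exponent does not depend on depth (Wang & Ma, 2026). Multi-objective benchmarks defined in hindsight can be unattainable (Mannor et al., 2009; 2014), but those proofs use an adversary who changes the data in mid-stream.

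We show that with the hinge loss, depth changes the exponent itself, even on i.i.d. data. It is classical that a perturbation of size $\epsilon$ moves the minimizer of a strongly convex function by $O(\sqrt\epsilon)$ (Bonnans & Shapiro, 2000). Repeated square roots also appear in error bounds for semidefinite systems (Sturm, 2000). Two more steps are needed to obtain a regret lower bound. A single loss, shared by all levels, must realize the square root again and again. The learner must also be prevented from giving up a little at one level to gain much more at the next. Such trades do exist, and our upper bound relies on one.

Our main contribution is a construction that takes both steps. Section 2 fixes the setting. Section 3 gives the minimax regret, an algorithm that attains it, and the exact exponent of the original online algorithm. It also shows that, in the same setting, the batch cascade needs the square of the optimal sample size in the worst case. Section 4 describes the hard data. All proofs are in the Appendix.

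## 2. Regularization cascade

**Notations.** There are $k$ binary tasks and $n$ features. The columns of $W\in\mathbb R^{n\times k}$ are linear classifiers, $\|\cdot\|$ is the Frobenius norm, and $\|W\|_{1,2}$ is the sum of the Euclidean norms of the rows. Round $t$ supplies one example per task, with loss
$$f_t(W)=\sum_{i=1}^k\big(1-y_t^i\langle W_{\cdot i},x_t^i\rangle\big)_+ .$$
The data are *$G$-bounded* if $\sum_i\|x_t^i\|^2\le G^2$, which makes $f_t$ a $G$-Lipschitz function.

Constants, including those in asymptotic notation, may depend on $L$, $k$, $G$ and the other fixed parameters. They never depend on the horizon, the sample size, the confidence, $n$ or the learner.

### 2.1. Hierarchical regularization

Given $\phi^l>0$, $\lambda^l\in[0,1]$ and $\sigma\ge0$, level $l$ uses
$$\psi^l(W)=\phi^l\big((1-\lambda^l)\|W\|_{1,2}+\lambda^l\|W\|_1\big)+\tfrac\sigma2\|W\|^2. \tag{1}$$
The regularizer of Zweig & Weinshall (2013) has $\sigma=0$, whereas their regret bound is finite only for $\sigma>0$. We treat both cases. We omit the unregularized bias, which is incompatible with strong convexity.

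A *chain* is a tuple $\mathbf W=(W^1,\dots,W^L)$, with $W^0=0$. Its objective at level $l$ under a loss $f$ is
$$F^l(\mathbf W;f)=f(W^l)+\psi^l(W^l-W^{l-1}).$$
The *cascade of $f$* is the chain obtained by minimizing $F^l$ over $W^l$, for $l=1,\dots,L$ in turn. We denote the minimum values by $\mathrm{val}^l(f)$. The *batch cascade* of a sample is the cascade of its average loss.

If $\sigma>0$, the optimality conditions give $\|W^l-W^{l-1}\|\le G/\sigma$ in every cascade. Let $\mathcal K$ be the set of all chains satisfying these bounds.

### 2.2. Cascade regret

An online learner, possibly randomized, chooses a chain $\mathbf W_t$ before seeing $f_t$. Let $\mathbf W_*$ be the batch cascade of all $T$ rounds, and put
$$R^l_t=\sum_{\tau\le t}\big[F^l(\mathbf W_\tau;f_\tau)-F^l(\mathbf W_*;f_\tau)\big],\qquad R_T=\max_{l\le L}R_T^l. \tag{2}$$
The quantity $R^l_T$ is the regret in equation (6) of Zweig & Weinshall (2013). As in that paper, a single learner has to do well at all levels. One level $l\ge2$ alone would be trivial, since a learner could put its whole classifier in $W^1$ and pay no penalty at level $l$.

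## 3. Online algorithms

The *dual-averaging cascade* of Zweig & Weinshall (2013) runs the method of Xiao (2010) at each level. It plays $W_t^l=V_t^1+\dots+V_t^l$, starting from $V_1^l=0$. It then takes $U_t^l\in\partial f_t(W_t^l)$, forms the average $\bar U_t^l$ of $U_1^l,\dots,U_t^l$, and sets
$$V_{t+1}^l=\operatorname*{argmin}_V\ \langle\bar U_t^l,V\rangle+\psi^l(V)+\frac{\gamma}{2\sqrt t}\|V\|^2,\qquad\gamma>0. \tag{3}$$
Its analysis assumes, for a constant $M$, that
$$R_t^l\ge-M\sqrt t\qquad\text{for all } l\le L,\ t\le T. \tag{4}$$
The original statement displays this condition for one level and time $T$, while its proof uses earlier levels and times. Our counterexample satisfies all of (4), so it applies under either reading.

We also consider a new method for $\sigma>0$ and $L\ge3$. It keeps only the *values* of the batch cascade and uses them as constraints. Its tolerance is
$$\rho(N,\alpha)=C_0\min\{1,\log(2/\alpha)/N\}^{2^{-(L-2)}},$$
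where $C_0$ is the constant fixed after Lemma 4.

**Algorithm 1** Relaxed cascade

Input: horizon $T$, failure probability $\alpha$.

1. Play the zero chain in round 1.
2. For $N=1,2,4,\dots$ with $N<T$:
   - (a) Let $\hat f$ be the average of $f_1,\dots,f_N$, and let $\rho=\rho(N,\alpha N/(8T))$.
   - (b) Minimize $F^L(\mathbf W;\hat f)$ over $\mathbf W\in\mathcal K$, subject to $F^l(\mathbf W;\hat f)\le\mathrm{val}^l(\hat f)+4\rho$ for all $l<L$.
   - (c) Play the minimizer in rounds $N+1,\dots,\min(2N,T)$.

Step (b) is a convex program, and the cascade of $\hat f$ is feasible for it.

### 3.1. Regret analysis

We begin with the main result, which applies to every learner.

**Theorem 1.** *In each case below there are constants $G,c>0$ with the following property. For every sufficiently large $T$ there is a $G$-bounded distribution, on at most $2L$ features, such that on i.i.d. data every online learner satisfies the stated inequality with probability at least $1/5$. The learner may know $T$ and the distribution.*

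*(a) If $\sigma>0$, $L\ge4$ and $\phi^1\ge\dots\ge\phi^L$, then $R_T\ge c\,T^{1-2^{-(L-2)}}$.*

*(b) If $\sigma=0$, $L\ge3$ and $\phi^1>\phi^2>\phi^3$, then $R_T\ge cT$, however ties in the batch cascade are broken.*

*Proof.* See Appendix B. □

Both parts allow any $k$ and any mixing coefficients $\lambda^l$. Both cover the halving schedule $\phi^l=\phi^{l-1}/2$ from the supplementary experiments of Zweig & Weinshall (2013). Part (a) is tight in $T$, with no logarithmic gap.

**Theorem 2.** *Let $\sigma>0$, $L\ge3$ and $\alpha\in(0,1)$. On i.i.d. $G$-bounded data, with probability at least $1-\alpha$, Algorithm 1 satisfies*
$$R_T\le C\,T\Big(\frac{\log(2/\alpha)}{T}\Big)^{2^{-(L-2)}}.$$

*Proof.* See Appendix C. □

We next consider the original algorithm under its own side condition, with no statistical assumption.

**Theorem 3.** *Let $\sigma>0$ and $L\ge2$, and run the dual-averaging cascade with any fixed $\gamma>0$.*

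*(a) On every $G$-bounded sequence satisfying (4), $R_T^l\le C\,T^{1-2^{-l}}$ for all $l$, where $C$ may depend on $M$.*

*(b) If $\phi^1\ge\dots\ge\phi^L$, there are $G,M,c>0$ such that, for every sufficiently large $T$, some $G$-bounded sequence satisfies (4) and has $R_T^l\ge c\,T^{1-2^{-l}}$ for all $2\le l\le L$.*

*Proof.* See Appendix D. □

Part (b) contradicts Theorem 1 of Zweig & Weinshall (2013) for $l\ge3$. Their proof bounds the distance of each level's iterates from the comparator using a result of Xiao (2010). That result needs a lower bound on the ordinary regret, in which the comparator is added to the *learner's* previous level. Condition (4) bounds the cascade regret instead, and in general the two agree only at level 1.

Some restriction on the data, such as independence or (4), is necessary.

**Proposition 4.** *Let $L\ge2$ and $\sigma\ge0$. There are $G,c>0$ such that, for every learner and every even $T$, some $G$-bounded sequence gives $\mathbb E R_T\ge cT$.*

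*Proof.* See Appendix E. □

### 3.2. Batch learning

The same obstruction arises offline. For a distribution with expected loss $f$, define the *excess* of a chain as $\max_l[F^l(\mathbf W;f)-\mathrm{val}^l(f)]$.

**Theorem 5.** *Let $\sigma>0$, $L\ge4$ and $\phi^1\ge\dots\ge\phi^L$, and let $G$ be a sufficiently large constant. Consider $N$ i.i.d. $G$-bounded rounds, with $N$ sufficiently large.*

*(a) Step 2(b) of Algorithm 1, with $\rho=\rho(N,0.1)$, has excess $O(N^{-2^{-(L-2)}})$ with probability at least $0.9$. Every learner has excess $\Omega(N^{-2^{-(L-2)}})$ with probability at least $1/3$ on some distribution.*

*(b) The batch cascade has excess $O(N^{-2^{-(L-1)}})$ with probability at least $0.9$. On some distribution it has excess $\Omega(N^{-2^{-(L-1)}})$ with probability at least $1/3$.*

*Proof.* See Appendix F. □

Reaching excess $\epsilon$ therefore takes $\Theta(\epsilon^{-2^{L-2}})$ examples in the worst case, while the batch cascade takes $\Theta(\epsilon^{-2^{L-1}})$.

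## 4. Synthetic hard data

**One task suffices.** Give tasks $2,\dots,k$ the input $x=0$ in every round, so that their losses are constant. A nonzero entry in their columns strictly increases (1). These columns therefore vanish in every cascade and in (3), and zeroing them cannot hurt a learner. We may thus take $k=1$, write $w$ for $W$, and use $\psi^l(w)=\phi^l\|w\|_1+\frac\sigma2\|w\|^2$.

Throughout this section the $\phi^l$ are nonincreasing, and strictly decreasing if $\sigma=0$.

### 4.1. Construction

There are $L$ pairs of weights $(a_j,b_j)$. Write $s_j=(a_j+b_j)/2$ and $u_j=(a_j-b_j)/2$.

The idea is that $s_j$ acts as a clock, advancing at each level until it stops at level $j$. At that level $u_j$ may move in a short interval $[-\delta_j,\delta_j]$, and afterwards the $l_1$ penalty freezes it. Moving $u_j$ to an endpoint costs $\sigma\delta_j^2$, while disagreeing with $u_{j-1}$ costs about $\delta_{j-1}$. One interval can therefore control a next one of length about $\sqrt{\delta_{j-1}}$.

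For a small constant $d\in(0,1]$, fixed below, set
$$d_l=(L+1-l)d,\qquad c_l=d_1+\dots+d_l,\qquad p_l=\phi^l+\sigma d_l.$$
The $p_l$ are strictly decreasing. Let
$$\mu=\min\Big\{\phi^L,\ \min_{l<L}\frac{p_l-p_{l+1}}4\Big\},\qquad\kappa=\frac{\mu}{32L}.$$
Choose $m\le L$, with $m=1$ if $\sigma=0$, and a width $\delta_1>0$. Define
$$\sigma\delta_j^2=\kappa\delta_{j-1}/4\quad(2\le j\le m),\qquad\delta_j=0\quad(j>m). \tag{5}$$
Thus $\delta_j=\Theta(\delta_1^{2^{1-j}})$ for $j\le m$. We always take $\delta_1$ small enough that $\delta_1\le\dots\le\delta_m\le d/8$.

The loss has three kinds of terms.

**Tracks**, for $1\le j\le L$:
$$\begin{aligned}S_j={}&\sum_{l<j}(p_l-p_{l+1})\big[(c_l-a_j)_++(c_l-b_j)_+\big]+2(p_j+\mu)(c_j-s_j)_+\\&+\mu\big[(c_j-\delta_j-a_j)_++(c_j-\delta_j-b_j)_+\big].\end{aligned}$$

**Links**, for $2\le j\le m$, with $\eta_j=\delta_{j-1}/\delta_j$:
$$A_j=(c_j-s_j+u_{j-1}-\eta_ju_j)_++(c_j-s_j-u_{j-1}+\eta_ju_j)_+ .$$

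**Rewards**, for a list of at most $L$ triples $(j,i,\beta)$ with $i<j\le L$, $i\le m$ and $|\beta|\le2$:
$$B_{j,i,\beta}=(c_j+d/2-s_j-\beta u_i)_++(c_j-d/2-s_j+\beta u_i)_+ .$$

The function $\sum S_j+\kappa(\sum A_j+\sum B_{j,i,\beta})$ is a sum of a bounded number of terms $\omega(h-\langle v,w\rangle)_+$. In each term, $\omega$ is bounded uniformly in $d$, $\|v\|\le2$, and $d/2\le h\le c_L+d$. For each term, give probability $\omega h$ to the example $x=v/h$ with label $+1$. Fix $d$ so small that these probabilities sum to at most 1, for all widths and reward lists. Put the remaining mass on $x=0$, which adds a constant to the loss.

Call this distribution $P$. It is $G$-bounded for $G=4/d$. For a distribution $q$ on the same examples, let $f_q$ be its expected loss, and write $f=f_P$.

### 4.2. Regular chains

For $z\in[-1,1]^m$, the *regular chain* $\mathbf w(z)$ has, at level $l$,
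$$s_j=c_{\min(j,l)},\qquad u_j=\begin{cases}\delta_jz_j&j\le\min(l,m),\\0&\text{otherwise.}\end{cases}$$
Before level $j$, both hinges of $A_j$ are active and their sum does not depend on $z$. The same holds for $B_{j,i,\beta}$. From level $j$ on, $A_j=\delta_{j-1}|z_j-z_{j-1}|$ and $B_{j,i,\beta}=d/2-\beta\delta_iz_i$. The tracks and the $l_1$ penalty do not depend on $z$. Hence $\Phi^l(z):=F^l(\mathbf w(z);f)-F^l(\mathbf w(0);f)$ is given by
$$\Phi^l(z)=\sigma\delta_l^2z_l^2+\kappa\sum_{j=2}^{\min(l,m)}\delta_{j-1}|z_j-z_{j-1}|-\kappa\sum_{(j,i,\beta):\,j\le l}\beta\delta_iz_i, \tag{6}$$
where the first term is absent for $l>m$.

Appendix A shows that leaving the regular chains has a cost linear in the distance, so (6) governs all learners. When $\delta_1\approx T^{-1/2}$, sampling noise decides the sign of $z_1$ in the batch cascade, and the links copy this sign down to $z_{L-2}$. Opposite rewards at the last two levels then force the learner to predict it.

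### 4.3. Discussion

The bounds concern the worst case at fixed depth. The hard distribution depends on $T$, and the constants deteriorate with $L$. The construction uses the kinks of the hinge loss, and we claim no lower bound for smooth losses. Our results limit how well one can track the objectives of the batch cascade. They do not conflict with the accuracy gains reported by Zweig & Weinshall (2013).

## 5. Summary

For strongly convex hinge-loss cascades with nonincreasing coefficients and $L\ge4$, each added level halves the gap between the optimal i.i.d. regret exponent and 1. The exponent is $3/4$ for four levels, $7/8$ for five, and $31/32$ for seven. Under its original side condition, the dual-averaging cascade has exact exponent $1-2^{-l}$ at level $l\ge2$.

# Appendix: Supplementary material

## A. Properties of the construction

Throughout this appendix, $q$ satisfies $G\|q-P\|_1\le\mu/8$.

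**Lemma 1.** *Fix a regular point $w^{l-1}(z)$ and any $v\in\mathbb R^{2L}$. If $l\le m$, let $z_l$ be $u_l(v)/\delta_l$ clipped to $[-1,1]$. Then*
$$f_q(v)+\psi^l(v-w^{l-1}(z))\ge F^l(\mathbf w(z);f_q)+\tfrac\mu4\|v-w^l(z)\|_1 .$$

*Proof.* The links and rewards contain at most $4L$ hinges, each 1-Lipschitz in $\|\cdot\|_1$. So $f_q-\sum_jS_j$ has Lipschitz constant at most $4L\kappa+G\|q-P\|_1\le\mu/4$. It suffices to prove the inequality with $\sum_jS_j$ in place of $f_q$ and $\mu/2$ in place of $\mu/4$. That inequality separates over the pairs.

*Pair $j<l$.* This pair is the same in $w^{l-1}(z)$ and $w^l(z)$, and $S_j$ vanishes there. Since $S_j\ge0$, moving the pair costs at least $\phi^l\ge\mu$ times the $l_1$ distance.

*Pair $j>l$.* Near $(c_l,c_l)$ the track separates over $a_j$ and $b_j$. In each coordinate its left slope is $-(p_l+2\mu)$ and its right slope is $-(p_{l+1}+2\mu)$. The regularizer has derivative $p_l$ there. The sum thus has left slope $-2\mu$ and right slope at least $2\mu$. By convexity, it grows by at least $2\mu$ times the $l_1$ distance everywhere.

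*Pair $j=l$.* Write this pair of $v$ as $(c_l+s+u,\ c_l+s-u)$, and let $\bar u$ be $u$ clipped to $[-\delta_l,\delta_l]$. At the regular point the track is zero and the regularizer is $2\phi^ld_l+\sigma(d_l^2+\bar u^2)$. At $v$ the regularizer is at least this value plus $2p_ls$. The last two hinges of $S_l$ sum to at least $(|u|-\delta_l-s)_+\ge|u-\bar u|-|s|$. The total increase is therefore at least
$$2p_ls+2(p_l+\mu)(-s)_++\mu(|u-\bar u|-|s|)\ \ge\ \mu(|s|+|u-\bar u|),$$
where we used $p_l\ge\mu$. The $l_1$ distance is $2\max(|s|,|u-\bar u|)$, and the claim follows. □

**Lemma 2.** *Let $H=G+\mu$. Every chain $\mathbf w$ has a rounding $z=z(\mathbf w)$, not depending on $q$, such that with $e_l=\|w^l-w^l(z)\|_1$ and $e_0=0$,*
$$F^l(\mathbf w;f_q)\ge F^l(\mathbf w(z);f_q)+\tfrac\mu4e_l-He_{l-1}\qquad\text{for all } l.$$

*Proof.* For $l=1,2,\dots$, apply Lemma 1 to $v=w^l-w^{l-1}+w^{l-1}(z)$. This defines $z_l$ when $l\le m$. Then use $f_q(w^l)\ge f_q(v)-Ge_{l-1}$ and $\|v-w^l(z)\|_1\ge e_l-e_{l-1}$. □

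On the segment $\{w^1(z)\}$, the loss of each example $x$ is affine in $u_1$. Denote its slope by $-X(x)$, and let $\theta(q)=\mathbb E_qX$. By (6), $\theta(P)=0$. The slope is nonzero only for the two hinges of $A_2$, where $X=\pm1/c_2$, and for rewards with $i=1$ and $\beta\neq0$. In particular, the law of $X$ under $P$ does not depend on the widths.

**Lemma 3.** *Suppose that $|\theta(q)|>2\sigma\delta_1$ and, if $m\ge2$, that $G\|q-P\|_1<\sigma\delta_2$. Then the cascade of $f_q$ is unique and equals $\mathbf w(\xi\mathbf 1)$, where $\xi=\operatorname{sign}\theta(q)$.*

*Proof.* By Lemma 1 and induction, every minimizer at every level is regular. Level 1 minimizes $\sigma u_1^2-\theta(q)u_1$ over $|u_1|\le\delta_1$, so $z_1=\xi$.

Let $2\le l\le m$ and $z_{l-1}=\xi$. By (5) and (6), the objective in $z_l$ is $4\sigma\delta_l^2|z_l-\xi|$ plus a function with Lipschitz constant at most $2\sigma\delta_l^2+2\delta_lG\|q-P\|_1<4\sigma\delta_l^2$. Hence $z_l=\xi$. □

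## B. Proof of Theorem 1

In case (b) it suffices to treat $L=3$, since later levels do not affect the first three regrets. Take $m=L-2$ and the two rewards
$$(L-1,\ m,\ \beta),\qquad(L,\ m,\ -1-\beta),\qquad\text{where }\beta=\mu/(8H).$$
In case (a) let $\delta_1=\nu/\sqrt T$, for a small constant $\nu$. In case (b) let $\delta_1=d/8$. Write $\delta=\delta_m$. In case (a), $\delta=\Theta(T^{-2^{-(L-2)}})=\Omega(T^{-1/4})$. In both cases the goal is $R_T=\Omega(\delta T)$.

By (6),
$$\Phi^l(z)\ge0\ \ (l\le m),\qquad\Phi^{L-1}(z)\ge-\kappa\beta\delta z_m,\qquad\Phi^L(z)\ge\kappa\delta z_m. \tag{7}$$
At $z=\pm\mathbf 1$ the last two are equalities, and $\Phi^l\le\sigma\delta^2=o(\delta)$ for $l\le m$.

**Bounding the learner.** Modify the learner to play the zero chain whenever $\max_l\|w_t^l\|>T^{1/6}$. Each replacement raises each regret by at most 1.

The values of any cascade are at most the loss at zero, which is 1. So if the original learner has $R_T\le T$, then $\sum_t\psi^l(w_t^l-w_t^{l-1})\le2T$ for each $l$. Every replaced round has an increment of norm greater than $T^{1/6}/L$. There are thus $O(T^{2/3})$ replacements in case (a) and $O(T^{5/6})$ in case (b). Both are $o(\delta T)$, so it suffices to treat learners with $\|w_t^l\|\le T^{1/6}$.

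**A likely event.** Let $q$ be the empirical distribution of the $T$ examples. Let $\mathcal E$ be the event that
$$\|q-P\|_1\le T^{-0.4},\qquad\max_l\Big|\sum_{t\le T}(f_t-f)(w_t^l)\Big|\le T^{0.7},\qquad|\theta(q)|>2\sigma\delta_1 .$$
The sums are martingales with increments $O(T^{1/6})$. By Chebyshev's inequality, the first two conditions hold with probability $1-o(1)$. The variable $\sqrt T\theta(q)$ converges to a nondegenerate centered normal. For small $\nu$ and large $T$ we therefore have $\Pr(\mathcal E)\ge0.98$. On $\mathcal E$, Lemma 3 identifies the comparator as $\mathbf w(\xi\mathbf 1)$, with $\xi=\operatorname{sign}\theta(q)$.

**Small regret reveals $\xi$.** Suppose that $\mathcal E$ holds and $R_T\le c\delta T$. Round each $\mathbf w_t$ by Lemma 2, applied with the loss $f$. Let $\bar z$ and $\bar e_l$ be the time averages of $z_{m,t}$ and $e_{l,t}$. On $\mathcal E$, replacing every $f_t$ by $f$ in (2) changes the regrets by $o(\delta T)$. For large $T$, Lemma 2 and (7) then give
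$$\begin{aligned}\tfrac\mu4\bar e_l&\le2c\delta+H\bar e_{l-1}\qquad(l\le m),\\ \kappa\beta\delta(\xi-\bar z)+\tfrac\mu4\bar e_{L-1}&\le2c\delta+H\bar e_m,\\ \kappa\delta(\bar z-\xi)&\le2c\delta+H\bar e_{L-1}.\end{aligned} \tag{8}$$
The first line gives $\bar e_m=O(c\delta)$. If $\xi=1$, the second line gives $1-\bar z=O(c)$. If $\xi=-1$, the second line and the choice of $\beta$ give
$$H\bar e_{L-1}\le O(c\delta)+\tfrac12\kappa\delta(\bar z+1),$$
and the third line then gives $\bar z+1=O(c)$. Fix $c$ so small that $|\bar z-\xi|<1/2$ in both cases.

This says that $\sum_t(1-\xi z_{m,t})<T/2$. Every summand is nonnegative, so $\xi\sum_{t\le\lceil T/2\rceil}z_{m,t}>0$. The learner's first $\lceil T/2\rceil$ chains thus yield a correct guess of $\xi$.

**The guess often fails.** Let $Y_1$ and $Y_2$ be the sums of $X(x_t)$ over the first $\lceil T/2\rceil$ rounds and over the remaining rounds. Then $\xi=\operatorname{sign}(Y_1+Y_2)$, and $Y_2$ is independent of $Y_1$ and the guess jointly. The guess is correct with probability at most
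$$\mathbb E\max\{\Pr(Y_2>-Y_1\mid Y_1),\ \Pr(Y_2<-Y_1\mid Y_1)\}.$$
By the central limit theorem this tends to $\Pr(Z_2<|Z_1|)=3/4$, where $Z_1,Z_2$ are independent standard normals. For large $T$, we conclude that $\Pr(R_T>c\delta T)\ge0.98-0.76>1/5$. □

## C. Proof of Theorem 2

In this appendix $f$ is the expected loss of an arbitrary $G$-bounded distribution, and $\sigma>0$.

**Lemma 4.** *Let $\hat f$ be the average loss of $N$ independent rounds, and let $\varepsilon=\min\{1,\sqrt{\log(2/\alpha)/N}\}$. With probability at least $1-\alpha$,*
$$\sup_{\|W\|\le LG/\sigma}|\hat f(W)-f(W)|\le C\varepsilon,\qquad|\mathrm{val}^l(\hat f)-\mathrm{val}^l(f)|\le C\big(\varepsilon+\varepsilon^{2^{2-l}}\big)\ \text{ for all } l.$$

*Proof.* Both left sides are bounded by constants, so we may assume $\varepsilon<1$. For a 1-Lipschitz loss of linear predictors with $\|w\|\le B$ and $\|x\|\le G$, the Rademacher bound gives uniform deviation $O(BG\sqrt{\log(2/\alpha')/N})$ with probability $1-\alpha'$, in any dimension (Bartlett & Mendelson, 2002). Applying it to each task with $\alpha'=\alpha/(2k)$ gives the first inequality.

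Let $\Delta_l$ be the distance between the cascades of $\hat f$ and $f$ at level $l$, with $\Delta_0=0$. For level 1 we use the stability argument of Bousquet & Elisseeff (2002). Replacing one round changes $\hat f$ by a $2G/N$-Lipschitz function, so it moves the first minimizer by at most $2G/(\sigma N)$. Exchanging each round with an independent copy then shows that this minimizer has expected suboptimality at most $2G^2/(\sigma N)$ for $f+\psi^1$. Strong convexity gives $\mathbb E\Delta_1\le2G/(\sigma\sqrt N)$. By McDiarmid's inequality, $\Delta_1\le C\varepsilon$ with probability at least $1-\alpha/2$.

Now view the two level-$l$ objectives as functions of the increment, on the ball of radius $G/\sigma$. They differ by at most $\omega_l=C\varepsilon+G\Delta_{l-1}$. Their minimum values therefore differ by at most $\omega_l$, and strong convexity gives $\Delta_l\le\Delta_{l-1}+\sqrt{2\omega_l/\sigma}$. By induction from level 1, $\Delta_l=O(\varepsilon^{2^{1-l}})$, which proves the second inequality. □

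Call a loss $g$ *$\rho$-accurate* if $|g-f|\le\rho$ on the ball of radius $LG/\sigma$ and $|\mathrm{val}^l(g)-\mathrm{val}^l(f)|\le\rho$ for all $l<L$. Nothing is required of the last value. By Lemma 4, we can fix $C_0$ so that $\hat f$ is $\rho(N,\alpha)$-accurate with probability at least $1-\alpha$.

Suppose that $\hat f$ and a $G$-Lipschitz convex loss $g$ are both $\rho$-accurate. Let $\mathbf W$ be the output of step 2(b), and let $\mathbf W'$ be the cascade of $g$. For $l<L$,
$$F^l(\mathbf W';\hat f)\le\mathrm{val}^l(g)+2\rho\le\mathrm{val}^l(\hat f)+4\rho,$$
so $\mathbf W'$ is feasible. Hence $F^L(\mathbf W;f)\le F^L(\mathbf W';\hat f)+\rho\le\mathrm{val}^L(g)+3\rho$. For $l<L$, the constraints give $F^l(\mathbf W;f)\le\mathrm{val}^l(\hat f)+5\rho$. Together,
$$F^l(\mathbf W;f)\le\mathrm{val}^l(g)+7\rho\qquad\text{for all } l. \tag{9}$$

Take $g$ to be the average of all $T$ losses, and write $\rho_N=\rho(N,\alpha N/(8T))$. With probability at least $1-\alpha/2$, every prefix used by the algorithm is $\rho_N$-accurate and $g$ is $\rho_T$-accurate. Since $\rho_T\le\rho_N$, (9) then holds in every epoch. The losses are bounded on $\mathcal K$, so Azuma's inequality gives, with probability at least $1-\alpha$ overall,
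$$R_T\le7\sum_NN\rho_N+O\big(\sqrt{T\log(2/\alpha)}\big).$$
Put $a=2^{-(L-2)}\le1/2$. Over powers of two,
$$\sum_NN\rho_N\le C_0\sum_NN^{1-a}\Big(\log\frac{16}\alpha+\log\frac TN\Big)^a=O\big(T^{1-a}\log^a(2/\alpha)\big).$$
This dominates the other term when $\log(2/\alpha)\le T$. Otherwise the theorem follows from $R_T=O(T)$. □

## D. Proof of Theorem 3

We first record standard facts about dual averaging (Xiao, 2010), in the form we need.

**Lemma 5.** *If $\sigma>0$, then $\|V_t^l\|\le G/\sigma$ and $\|V_{t+1}^l-V_t^l\|\le C/t$. Moreover, for every $V$,*
$$\sum_{\tau\le t}\big[F^l(\mathbf W_\tau;f_\tau)-f_\tau(W_\tau^{l-1}+V)-\psi^l(V)\big]+\tfrac{\sigma t}2\|V_{t+1}^l-V\|^2\le\tfrac\gamma2\sqrt t\|V\|^2+C(1+\log t).$$

*Proof.* Drop the index $l$. Taking the inner product of the optimality condition of (3) with its solution gives the norm bound. For $t\ge2$, the objectives in (3) at times $t$ and $t-1$ differ by a smooth function whose gradient at $V_t$ is $O(1/t)$. Strong convexity then gives the movement bound.

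Let $\Lambda_t$ be $t$ times the objective in (3), with $\Lambda_0=0$. Then $\Lambda_t(V_{t+1})\ge\Lambda_{t-1}(V_t)+\langle U_t,V_{t+1}\rangle+\psi(V_{t+1})$. Summing and using strong convexity,
$$\sum_{\tau\le t}\big[\langle U_\tau,V_{\tau+1}\rangle+\psi(V_{\tau+1})\big]\le\Lambda_t(V_{t+1})\le\Lambda_t(V)-\tfrac{\sigma t}2\|V_{t+1}-V\|^2.$$
Replacing $V_{\tau+1}$ by $V_\tau$ on the left costs $O(1+\log t)$. The subgradient inequality finishes the proof. □

By the movement bound, scoring each iterate after its update rather than before changes $R_t^l$ by only $O(1+\log t)$. The theorem therefore holds under either indexing convention.

### D.1. Upper bound

Lemma 5 with $V=V_*^l:=W_*^l-W_*^{l-1}$ gives
$$R_t^l+\tfrac{\sigma t}2\|V_{t+1}^l-V_*^l\|^2\le C\sqrt t+G\sum_{\tau\le t}\|W_\tau^{l-1}-W_*^{l-1}\|.$$
We claim that the right side is $O(t^{1-2^{-l}})$ for all $t\le T$. This is clear for $l=1$. If it holds at level $l$, then (4) gives $\|V_{t+1}^l-V_*^l\|=O(t^{-2^{-l-1}})$. Summing over time and using the triangle inequality proves the claim at level $l+1$. Part (a) follows.

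### D.2. Lower bound

Take $m=L$ and the rewards $(j,j-1,1)$ for $2\le j\le L$, so that
$$\Phi^l(z)=\sigma\delta_l^2z_l^2+\kappa\sum_{j<l}\delta_j\big(|z_{j+1}-z_j|-z_j\big). \tag{10}$$
Let $\delta_1=KT^{-1/4}$, with $K$ fixed in Step 1. Then $\delta_{l-1}=\Theta(T^{-2^{-l}})$ and $\delta_{l-1}=o(\delta_l)$.

**The sequence.** Let $T_2=\lceil3\sigma c_2\delta_1T\rceil$ and $T_1=T-T_2$. In round $t\le T_1$, present an example $x$ that maximizes $tP(x)$ minus its count so far. No count ever exceeds $tP(x)$ by more than 1, and the deviations sum to zero. All counts therefore stay within a constant of $tP(x)$. In the last $T_2$ rounds, present the hinge of $A_2$ with $X=1/c_2$.

The final empirical distribution has $\theta(q)\ge3\sigma\delta_1-O(1/T)$ and $\|q-P\|_1=O(\delta_1)=o(\delta_2)$. By Lemma 3, the comparator is $\mathbf w(\mathbf 1)$.

**A basic inequality.** Let $v_\tau$ be a bounded sequence with $\|v_{\tau+1}-v_\tau\|=O(1/\tau)$. Summation by parts, one example at a time, gives
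$$\Big|\sum_{\tau\le t}(f_\tau-f)(v_\tau)\Big|=O(1+\log t)\qquad(t\le T_1). \tag{11}$$
Round the iterates by Lemma 2, obtaining $z_\tau$ and $e_{l,\tau}$. Put $E_l(t)=\sum_{\tau\le t}e_{l,\tau}$.

For $\zeta\in\{0,1\}$, let $z^{l\leftarrow\zeta}$ be $z$ with coordinate $l$ replaced by $\zeta$, and take $V=w^l(\zeta\mathbf 1)-w^{l-1}(\zeta\mathbf 1)$. The point $w_\tau^{l-1}+V$ is within $e_{l-1,\tau}$ of $w^l(z_\tau^{l\leftarrow\zeta})$. Lemma 5, (11) and Lemma 2 thus give, for $t\le T_1$,
$$\sum_{\tau\le t}\big[\Phi^l(z_\tau)-\Phi^l(z_\tau^{l\leftarrow\zeta})\big]+\tfrac\mu4E_l(t)\le CE_{l-1}(t)+C\sqrt t. \tag{12}$$
Here $C$ does not depend on $K$.

**Step 1: the learner stays away from the comparator.** Use (12) with $\zeta=0$ and $t=T_1$. Let $Z_l$ be the average of $|z_{l,\tau}|$ over $\tau\le T_1$. At level 1,
$$\sigma\delta_1^2T_1Z_1^2+\tfrac\mu4E_1(T_1)\le C\sqrt T.$$
Fix $K$ so large that this forces $Z_1\le2^{-L-1}$ for large $T$. We also obtain $E_1(T_1)=O(\sqrt T)=o(\delta_1T)$.

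For $l\ge2$, each bracket in (12) is at least $\kappa\delta_{l-1}(|z_{l,\tau}|-2|z_{l-1,\tau}|)$. So if $E_{l-1}(T_1)=o(\delta_{l-1}T)$, then
$$Z_l\le2Z_{l-1}+o(1),\qquad E_l(T_1)=O(\delta_{l-1}T)=o(\delta_lT).$$
By induction, $Z_l\le1/2$ for all $l$ when $T$ is large.

**Step 2: regret in the first $T_1$ rounds.** Let $t\le T_1$ and $D_j(t)=\sum_{\tau\le t}(1-z_{j,\tau})\ge0$. The function $\Phi^l$ is $6\sigma\delta_l^2$-Lipschitz in $z_l$. By (12) with $\zeta=1$ and induction,
$$E_l(t)\le C\Big(\sqrt t+\sum_{j\le l}\delta_j^2D_j(t)\Big). \tag{13}$$
For $l\ge2$, (5) gives
$$\sigma\delta_l^2(1-z_l^2)\le\tfrac\kappa2\delta_{l-1}(1-z_l)\le\tfrac\kappa2\delta_{l-1}\big(|z_l-z_{l-1}|+1-z_{l-1}\big).$$
By (10), it follows that $\Phi^l(z)-\Phi^l(\mathbf 1)\ge\frac\kappa2\sum_{j<l}\delta_j(1-z_j)$. Combine this with Lemma 2, (11) and (13). Since $\delta_j^2=o(\delta_j)$, for large $T$ we get
$$R_t^l\ \ge\ \tfrac\kappa2\sum_{j<l}\delta_jD_j(t)-HE_{l-1}(t)-C\sqrt t\ \ge\ \tfrac\kappa4\delta_{l-1}D_{l-1}(t)-C'\sqrt t.$$
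At level 1, Lemma 2 and (11) give $R_t^1\ge-\sigma\delta_1^2t-C\sqrt t\ge-(\sigma K^2+C)\sqrt t$.

Thus (4) holds for $t\le T_1$. By Step 1, $D_{l-1}(T_1)\ge T_1/2$, so $R_{T_1}^l=\Omega(\delta_{l-1}T)$ for $l\ge2$.

**Step 3: the last $T_2$ rounds.** Put $\epsilon_l=\sqrt{E_l(T_1)/T}+\delta_l$. By Step 1, $\epsilon_1=O(T^{-1/4})$ and every $\epsilon_l$ is $o(1)$. Among the last $\lceil\epsilon_lT\rceil$ rounds up to $T_1$, some round has $e_{l,\tau}\le\epsilon_l$. From that round until time $T$, the iterate $w^l$ moves by $O(\epsilon_l)$, by Lemma 5. All regular points at level $l$ are within $O(\delta_l)$ of each other. Hence $\|w_t^l-w^l(\mathbf 1)\|=O(\epsilon_l)$ for $T_1<t\le T$.

The objectives are Lipschitz on bounded sets. During these rounds, $R^1_t$ therefore changes by $O(T_2T^{-1/4})=O(\sqrt T)$, and every other $R^l_t$ changes by $o(T_2)=o(\delta_1T)$. So (4) holds up to time $T$ with a constant $M$, and $R_T^l=\Omega(\delta_{l-1}T)=\Omega(T^{1-2^{-l}})$ for $l\ge2$. □

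## E. Proof of Proposition 4

We use a two-phase argument in the style of Mannor et al. (2009), with one feature and all labels $+1$. Choose $G\ge1$ with $G>2(\phi^1+\sigma)$, and let $r=\phi^1/(2G)$. In stream A, independently, $x_t=G$ with probability $r$ and $x_t=0$ otherwise. Stream B agrees with A for $T/2$ rounds and then has $x_t=G$ always. We drop the constant loss of rounds with $x_t=0$. The quantity $Y=\sum_{t\le T/2}\mathbb E|w_t^1|$ is the same for both streams.

On A, the comparator at level 1 is at least as good as zero. Hence $\mathbb ER_T^1\ge(\phi^1-rG)Y=\phi^1Y/2$.

On B, the average loss is $r'(1-Gw)_+$ with $r'\ge1/2$. So $w_*^1=w_*^2=1/G$, and the comparator's level-2 objective is zero. The learner's level-2 objective is nonnegative. In the first half, its conditional mean is at least
$$r(1-Gw_t^2)_++\phi^2|w_t^2-w_t^1|\ge b\,(1-G|w_t^1|),\qquad b=\min(r,\phi^2/G).$$
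Hence $\mathbb ER_T^2\ge b(T/2-GY)$.

Use A if $Y\ge T/(4G)$, and B otherwise. The expected regret is $\Omega(T)$ in both cases, and some fixed sequence attains at least this expectation. □

## F. Proof of Theorem 5

**Upper bounds.** For (a), apply (9) with $g=f$. For (b), Lemma 4 bounds the batch cascade's level-$l$ objective under $f$ by $\mathrm{val}^l(\hat f)+C\varepsilon\le\mathrm{val}^l(f)+O(\varepsilon^{2^{2-L}})$.

**Lower bound in (a).** We use Le Cam's two-point method (see Tsybakov, 2009). Take the instance of Appendix B with $\delta_1=\nu/\sqrt N$. For $\xi=\pm1$, obtain $P_\xi$ from $P$ by moving mass $2\sigma c_2\delta_1$ between the two hinges of $A_2$, so that $\theta(P_\xi)=4\sigma\delta_1\xi$. By Lemma 3, the cascade of $f_{P_\xi}$ is $\mathbf w(\xi\mathbf 1)$.

Both hinges have constant probability under $P$. The Kullback–Leibler divergence between the two $N$-sample laws is thus $O(N\delta_1^2)=O(\nu^2)$. For small $\nu$, Pinsker's inequality shows that every test errs with probability at least $1/3$ under one of the two laws.

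Suppose that a chain has excess at most $c\delta$ under $P_\xi$. On regular chains, $f_{P_\xi}$ and $f$ differ by $O(\delta_1)=o(\delta)$. Lemma 2 with $q=P_\xi$ therefore gives (8) for this single chain. As before, its rounding satisfies $|z_m-\xi|<1/2$. The test $\operatorname{sign}z_m$ is thus correct whenever the excess is at most $c\delta=\Theta(N^{-2^{-(L-2)}})$, which proves the bound.

**Lower bound in (b).** Take the instance (10) with $\delta_1=\nu/\sqrt N$, and sample from $P$. By Lemma 1 and (10), the cascade of $f$ is $\mathbf w(0)$. For small $\nu$ and large $N$, the central limit theorem and Lemma 3 show that the batch cascade equals $\mathbf w(-\mathbf 1)$ with probability at least $1/3$. Its excess is then at least
$$\Phi^L(-\mathbf 1)\ge\kappa\delta_{L-1}=\Omega\big(N^{-2^{-(L-1)}}\big).\qquad□$$
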